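# The limits of smooth entropies: Sharp one-shot constants in quantum privacy amplification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the one-shot bounds of Regula and Tomamichel [arXiv:2603.04493] on privacy amplification under trace distance can be tightened when arbitrary hash functions are allowed. We consider all conditional entropies built from a divergence that obeys data processing under trace-non-increasing maps, together with the usual scaling and continuity rules. For each of them we find the least additive constant with which it bounds the key length of all sources. This constant is determined by one pair of pure qubit states. It follows that the known converse in terms of purified distance is the best one in this class, on every source. When the smoothing parameter equals the error, the measured smooth Rényi entropy gives a converse with a finite constant at order 2 and at no higher order, and the measured smooth min-entropy can miss half of the key. Outside this class we prove a stronger converse by a direct trace-distance argument. It recovers the classical converse without loss. For pure side information it is approached by sources with the same entropies up to a shift. Finally, no hash function can improve the constant in the tightened leftover hash lemma on all sources, in the limit of vanishing slack at a fixed smoothing parameter.

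## I. Introduction

Privacy amplification turns a random variable $X$, about which an adversary holds side information $E$, into a key that is nearly uniform and independent of $E$. The length $\ell_\varepsilon$ of the longest key with trace distance error $\varepsilon$ is estimated by smooth entropies. For classical $E$, Renner and Wolf [RW05] showed that $\ell_\varepsilon$ is at most the smooth min-entropy, with the same $\varepsilon$ and no additive term.

For quantum $E$, the standard bounds [TSSR11] have mismatched smoothing parameters. Regula and Tomamichel [RT26] removed most of this mismatch by introducing measured smooth entropies. Their Theorem 14 and Proposition 21 state that, for $0<\mu<\varepsilon$ and $0<\delta<1-\varepsilon$,

$$\ell_\varepsilon\ \ge\ H_2^{\varepsilon-\mu,\mathbb M,\uparrow}(X|E)-\log\frac1{4\mu^2}, \tag{1}$$

$$\ell_\varepsilon\ \le\ H_{\min}^{\sqrt\varepsilon,P,\downarrow}(X|E)+\log\frac1{1-\varepsilon}\ \le\ H_{\min}^{\varepsilon+\delta,\mathbb M,\downarrow}(X|E)+\log\frac{\varepsilon+\delta}{\delta}. \tag{2}$$

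The converse (2) differs from the classical one in two ways. It passes through the purified distance $P$, and its last term diverges as $\delta\to0$. An example of Renes [Ren18] shows that the classical converse needs some correction. Regula and Tomamichel ask whether the purified distance can be avoided by a direct argument.

Two later works sharpened this picture. Tan, Regula and Tomamichel [TRT26] improved the comparison between the measured collision entropy and the purified-distance min-entropy. Regula and Cheng [RC26] showed that the error bound behind (1) is tight within a factor of 3 for every source, provided the hash family is $4^*$-universal. Here we ask for the exact limits of (1) and (2), with no restriction on the hash function.

### 1. Summary of results

Our main result concerns every conditional entropy $\mathbb H$ built from a *monotone divergence* $\mathbb D$ (Definition 1). This class contains all the entropies in (1) and (2). Theorem 2 shows that

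$$\sup_{\rho_{XE}}\big[\ell_\varepsilon(\rho_{XE})-\mathbb H(X|E)_\rho\big]=\mathbb D(\psi\|\phi)+\log\frac1{1-\varepsilon},$$

where $\psi$ and $\phi$ are pure qubit states of fidelity $1-\varepsilon$. One sequence of sources approaches the supremum for all $\mathbb D$ at once.

Hence no generally valid converse in this class beats the first inequality of (2) on even one source (Corollary 5). The divergence as $\delta\to0$ is also unavoidable, and Corollary 6 gives the exact constant for each $\delta$. For the collision entropy the sharp converse is

$$\ell_\varepsilon\le H_2^{\varepsilon,\mathbb M,\downarrow}(X|E)+\log(1+3\varepsilon),$$

and at orders above 2 no finite constant suffices. For the min-entropy without slack the loss is a factor of 2 (Proposition 7).

Any improvement of (2) must therefore leave the class of monotone divergences, and Theorem 9 gives one. Its proof uses only the trace distance. The bound implies (2) and reduces to the Renner–Wolf converse on classical sources. Theorem 12 shows that, for pure side information, it is approached by sources whose entropies $\mathbb H^\downarrow$ all agree with those of the given source up to a common shift. This answers the question of [RT26]: a direct argument exists, but no monotone divergence can retain its advantage.

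Finally, Theorem 13 shows that the constant 4 in (1) is optimal over all hash functions as $\mu\to0$ at a fixed smoothing parameter.

## II. Preliminaries

### 1. Divergences and conditional entropies

All spaces are finite-dimensional. We write $A_+$ for the positive part of a Hermitian operator, $\|A\|_+=\max_{0\le W\le\mathbb 1}|\operatorname{Tr}WA|$, and $F(\rho,\rho')=\|\sqrt\rho\sqrt{\rho'}\|_1^2$.

Let $\rho$ be a state, $\sigma\ge0$ and $\eta\in(0,1)$. The divergence $D_{\max}^{\eta,P}(\rho\|\sigma)$ is the infimum of $\log\lambda$ over $0\le\rho'\le\lambda\sigma$ with $\operatorname{Tr}\rho'\le1$ and $F(\rho,\rho')\ge1-\eta^2$. Replacing the fidelity condition by $\|\rho-\rho'\|_+\le\eta$ defines $D_{\max}^{\eta,T}$.

For $\alpha\in(1,\infty]$, the measured smooth divergence is

$$D_\alpha^{\eta,\mathbb M}(\rho\|\sigma)=\sup_{\mathcal M}\ \inf_{p'}\ D_\alpha\big(p'\,\|\,\mathcal M(\sigma)\big).$$

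Here $\mathcal M$ ranges over measurements, $p'$ ranges over subnormalised distributions with $\|\mathcal M(\rho)-p'\|_+\le\eta$, and $D_\alpha(p\|q)=\frac1{\alpha-1}\log\sum_ip_i^\alpha q_i^{1-\alpha}$. The order $\infty$ is written "max". By [RLD26] and [RT26, Theorem 2],

$$\exp D_{\max}^{\eta,\mathbb M}(\rho\|\sigma)=\inf\{\lambda:\operatorname{Tr}(\rho-\lambda\sigma)_+\le\eta\}=\sup_{0\le W\le\mathbb 1}\frac{(\operatorname{Tr}W\rho-\eta)_+}{\operatorname{Tr}W\sigma}, \tag{3}$$

$$\exp D_2^{\eta,\mathbb M}(\rho\|\sigma)=\inf\{\|R\|_\sigma^2:R\le\rho,\ \operatorname{Tr}(\rho-R)\le\eta\}=\sup_{0\le W\le\mathbb 1}\frac{(\operatorname{Tr}W\rho-\eta)_+^2}{\operatorname{Tr}W^2\sigma}. \tag{4}$$

In (4), $R$ is Hermitian and $\|R\|_\sigma^2=\sum_{i,j}2|R_{ij}|^2/(s_i+s_j)$ in an eigenbasis of $\sigma$ with eigenvalues $s_i$. We set $0/0=0$ and $a/0=\infty$ for $a>0$.

**Definition 1.** A *monotone divergence* is a function $\mathbb D(\rho\|\sigma)\in(-\infty,\infty]$ of a state $\rho$ and an operator $\sigma\ge0$ with the following properties.

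- **(D1)** $\mathbb D(\rho\|\sigma)\ge\mathbb D(\Lambda(\rho)\|\tau)$ whenever $\Lambda$ is completely positive and trace-non-increasing, $\operatorname{Tr}\Lambda(\rho)=1$, and $\Lambda(\sigma)\le\tau$.
- **(D2)** $\mathbb D(\rho\|\lambda\sigma)=\mathbb D(\rho\|\sigma)-\log\lambda$ for $\lambda>0$.
- **(D3)** $\mathbb D(\rho\|\sigma)=\lim_{\xi\downarrow0}\mathbb D(\rho\|\sigma+\xi\mathbb 1)$.

The divergences we use are monotone. Property (D2) is immediate for each.

- For (3) and (4), property (D1) follows by replacing $W$ with $\Lambda^\dagger(W)$ and using Kadison's inequality $\Lambda^\dagger(W)^2\le\Lambda^\dagger(W^2)$. Property (D3) follows by exchanging the suprema over $W$ and $\xi$.
- For $D_{\max}^{\eta,P}$ and $D_{\max}^{\eta,T}$, property (D1) follows from the contractivity of the two distances [Tom16], and (D3) from compactness.
- The Petz divergence $\overline D_\alpha(\rho\|\sigma)=\frac1{\alpha-1}\log\operatorname{Tr}\rho^\alpha\sigma^{1-\alpha}$ with $\alpha\in(0,1)$ satisfies (D3) by continuity. For (D1), complete $\Lambda$ to a channel with an orthogonal failure flag. Then use data processing and the operator monotonicity of $t^{1-\alpha}$.

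Every divergence defines two conditional entropies,

$$\mathbb H^\downarrow(X|E)_\rho=-\mathbb D(\rho_{XE}\|\mathbb 1_X\otimes\rho_E),\qquad \mathbb H^\uparrow(X|E)_\rho=-\inf_{\sigma_E}\mathbb D(\rho_{XE}\|\mathbb 1_X\otimes\sigma_E),$$

where $\sigma_E$ ranges over states.

### 2. Extractable randomness

A *source* is a state $\rho_{XE}=\sum_x|x\rangle\langle x|\otimes\rho_x$. Its side information is *pure* if every $\rho_x$ has rank at most one. For $f:\mathcal X\to\mathcal Z$ put $\rho_z^f=\sum_{x:f(x)=z}\rho_x$. The error of $f$ is

$$\Delta(\rho,f)=\frac12\Big\|\rho^f_{ZE}-\frac{\mathbb 1_Z}{|\mathcal Z|}\otimes\rho_E\Big\|_1=\sum_z\operatorname{Tr}\Big(\rho_z^f-\frac{\rho_E}{|\mathcal Z|}\Big)_+ .$$

As in [RT26], $\ell_\varepsilon(\rho_{XE})$ is the largest $\log|\mathcal Z|$ for which some $f$ has $\Delta(\rho,f)\le\varepsilon$. Upper bounds on $\ell_\varepsilon$ also apply to seeded families, since some seed does at least as well as the average.

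## III. Converse bounds from monotone divergences

### 1. The optimal constant

Fix $\varepsilon\in(0,1)$. Let $\phi=|0\rangle\langle0|$ and $\psi=|\psi\rangle\langle\psi|$, where $|\psi\rangle=\sqrt{1-\varepsilon}\,|0\rangle+\sqrt\varepsilon\,|1\rangle$.

**Theorem 2.** *For every monotone divergence $\mathbb D$,*

$$\sup_{\rho_{XE}}\big[\ell_\varepsilon-\mathbb H^\uparrow(X|E)\big]=\sup_{\rho_{XE}}\big[\ell_\varepsilon-\mathbb H^\downarrow(X|E)\big]=\mathbb D(\psi\|\phi)+\log\frac1{1-\varepsilon}.$$

*The suprema run over sources of all finite dimensions and may be infinite.*

We prove the two directions in separate lemmas. The first uses the known fact that two states can be prepared from two pure states of the same fidelity [DN02]. Comparisons of this type for particular divergences appear in [RLD26, TRT26].

**Lemma 3 (Reduction to a qubit).** *For every monotone $\mathbb D$, every state $\rho$ and every $\sigma\ge0$,*

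$$\mathbb D(\rho\|\sigma)\le D_{\max}^{\sqrt\varepsilon,P}(\rho\|\sigma)+\mathbb D(\psi\|\phi).$$

**Proof.** Let $0\le\rho'\le\lambda\sigma$ with $\operatorname{Tr}\rho'\le1$ and $F(\rho,\rho')\ge1-\varepsilon$. Uhlmann's theorem gives purifications $|\Psi\rangle$ of $\rho$ and $|\Phi\rangle$ of $\rho'$ with $\langle\Phi|\Psi\rangle\ge\sqrt{1-\varepsilon}$. After tensoring each with a suitable unit vector, we may assume equality.

Define a linear map $V$ by $V|\psi\rangle=|\Psi\rangle$ and $V|0\rangle=|\Phi\rangle$. The Gram matrix of the inputs exceeds that of the outputs by $\operatorname{diag}(0,1-\operatorname{Tr}\rho')\ge0$, so $V$ is a contraction. Applying $V$ and discarding the purifying systems sends $\psi$ to $\rho$ and $\phi$ to $\rho'\le\lambda\sigma$. By (D1) and (D2), $\mathbb D(\psi\|\phi)\ge\mathbb D(\rho\|\sigma)-\log\lambda$. ∎

For the other direction we need a source with two properties. Before hashing, the adversary holds a coherent superposition of a harmless part and a part that reveals the key. Hashing must then destroy this coherence at no cost in key length.

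**Lemma 4 (Extremal sources).** *For all large integers $K$ there are a source $\rho_{XE}$ with pure side information, an integer $M$, a number $\xi>0$, and a completely positive trace-non-increasing map $\Lambda$ such that*

$$\Lambda(\rho_{XE})=\psi,\qquad \Lambda(\mathbb 1_X\otimes\sigma_E)\le M(\phi+\xi\mathbb 1)\quad\text{for every state }\sigma_E .$$

*As $K\to\infty$, we have $\xi\to0$ and $\ell_\varepsilon(\rho_{XE})\ge\log\frac M{1-\varepsilon}-o(1)$.*

**Proof.** Put $p=\varepsilon-2K^{-1/2}>0$, $d_k=K^k$ and $M=d_{K+1}$. The system $E$ has an orthonormal basis $|k,j\rangle$ with $1\le k\le K+1$ and $j\in\mathbb Z_{d_k}$. Let $\pi_k$ be the maximally mixed state on level $k$.

To sample $X=(z,k,j)$, choose $z\in\mathbb Z_M$ and $k\in\{1,\dots,K\}$ independently and uniformly, and then choose $j\in\mathbb Z_{d_k}$ uniformly. The adversary receives

$$\sqrt{1-p}\;|k,j\rangle+\sqrt p\;|k+1,\ z\bmod d_{k+1}\rangle .$$

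*The key.* Let $f(z,k,j)=z$, regarded as a symbol in an alphabet of size $m=\lfloor M/(1-p)\rfloor\ge M$. The vector $d_k^{-1}\sum_j|k,j\rangle$ has norm $d_k^{-1/2}$. For fixed $z$ and $k$, averaging over $j$ therefore leaves cross terms of trace norm $2\sqrt{p(1-p)/d_k}\le K^{-1/2}$.

Let $\bar\rho_{ZE}$ be the classical state obtained by deleting the cross terms. This moves the real state and the ideal state by at most $\frac12K^{-1/2}$ each in trace distance.

Write $\pi'=\frac1K\sum_{k=2}^K\pi_k$. Given $z$, the state of $E$ in $\bar\rho$ dominates $(1-p)\pi'$. Since $z\bmod d_{k+1}$ is uniform, we also have

$$\bar\rho_E=\frac1K\sum_{k=1}^K\big[(1-p)\pi_k+p\,\pi_{k+1}\big]\ge\pi'.$$

Thus both $\bar\rho_{ZE}$ and $\mathbb 1_Z\otimes\bar\rho_E/m$ dominate $\frac{1-p}M\sum_{z\in\mathbb Z_M}|z\rangle\langle z|\otimes\pi'$. This operator has trace $(1-p)(1-1/K)$, so

$$\Delta(\rho,f)\le p+K^{-1}+K^{-1/2}\le\varepsilon .$$

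Hence $\ell_\varepsilon\ge\log m$, which gives the claimed key length.

*The map.* Let $\Lambda_0$ have the Kraus operators

$$\langle z,k,j|\otimes\big(|0\rangle\langle k,j|+|1\rangle\langle k+1,\ z\bmod d_{k+1}|\big).$$

It is trace-non-increasing and sends $\rho_{XE}$ to the pure state $\sqrt{1-p}\,|0\rangle+\sqrt p\,|1\rangle$. Let $S=\Lambda_0(\mathbb 1_X\otimes\sigma_E)$, and let $w_k$ be the weight of $\sigma_E$ on level $k$. Then

$$S_{00}=M\sum_{k=1}^Kw_k\le M,\qquad S_{11}=\sum_{k=1}^K\frac{Md_k}{d_{k+1}}\,w_{k+1}\le\frac MK .$$

Positivity gives $|S_{01}|\le MK^{-1/2}$, so $S\le M(\phi+2K^{-1/2}\mathbb 1)$.

Let $\Lambda$ be $\Lambda_0$ followed by the rotation $U$ that takes $\Lambda_0(\rho_{XE})$ to $\psi$. Since $p\to\varepsilon$, we have $U\to\mathbb 1$. The lemma holds with $\xi=2K^{-1/2}+\|U\phi U^\dagger-\phi\|_\infty$. ∎

**Proof of Theorem 2.** Since $\mathbb H^\uparrow\ge\mathbb H^\downarrow$, the first supremum is at most the second. Lemma 3 and the first inequality in (2) bound the second by the stated value. For the sources of Lemma 4, (D1) and (D2) give

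$$\mathbb H^\uparrow(X|E)\le\log M-\mathbb D(\psi\|\phi+\xi\mathbb 1).$$

Letting $K\to\infty$ and using (D3) shows that the first supremum is at least the stated value. ∎

### 2. Consequences for smooth entropies

The first consequence characterises purified-distance smoothing through a task defined entirely by the trace distance.

**Corollary 5.** *Suppose that a monotone divergence and a real number $c$ satisfy $\ell_\varepsilon\le\mathbb H^\downarrow(X|E)+c$ for all sources. Then, for every source,*

$$\mathbb H^\downarrow(X|E)+c\ \ge\ H_{\min}^{\sqrt\varepsilon,P,\downarrow}(X|E)+\log\frac1{1-\varepsilon}.$$

*The same holds with $\uparrow$ in place of $\downarrow$ throughout.*

**Proof.** Theorem 2 gives $c\ge\mathbb D(\psi\|\phi)+\log\frac1{1-\varepsilon}$. Now apply Lemma 3. ∎

For particular entropies, the best converse reduces to a $2\times2$ calculation.

**Corollary 6.** *For either arrow, the least constant $c$ such that $\ell_\varepsilon\le\mathbb H(X|E)+c$ for all sources is as follows.*

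| | Entropy $\mathbb H$ | Least constant $c$ |
|---|---|---|
| (i) | $H_{\min}^{\varepsilon+\delta,\mathbb M}$, $\ 0<\delta<1-\varepsilon$ | $\log\dfrac{(\varepsilon+\delta)(1-\varepsilon-\delta)}{\delta(1-\varepsilon)}$ |
| (ii) | $H_2^{\varepsilon,\mathbb M}$ | $\log(1+3\varepsilon)$ |
| (iii) | $H_\alpha^{\varepsilon,\mathbb M}$, $\ 2<\alpha\le\infty$ | $+\infty$ |
| (iv) | $H_{\min}^{\eta,T}$, $\ 0<\eta<1$ | finite if and only if $\eta\ge\sqrt\varepsilon$ |
| (v) | $\overline H_\alpha$, $\ 0<\alpha<1$ | $\dfrac{2-\alpha}{1-\alpha}\log\dfrac1{1-\varepsilon}$ |

**Proof.** (i) For $\lambda>0$, the matrix $\psi-\lambda\phi$ has trace $1-\lambda$ and determinant $-\lambda\varepsilon$. Its positive eigenvalue decreases with $\lambda$. It equals $\eta\in(\varepsilon,1)$ exactly when $\lambda=\eta(1-\eta)/(\eta-\varepsilon)$. Take $\eta=\varepsilon+\delta$ in (3).

(ii) In (4), finiteness of $\|R\|_\phi$ forces $R_{11}=0$. The positive matrix $\psi-R$ then has a diagonal entry $\varepsilon$ and trace at most $\varepsilon$, so it equals $\varepsilon|1\rangle\langle1|$. Therefore

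$$\|R\|_\phi^2=(1-\varepsilon)^2+4\varepsilon(1-\varepsilon)=(1-\varepsilon)(1+3\varepsilon).$$

(iii) Let $\beta=\alpha/(\alpha-1)\in[1,2)$. Keeping one outcome of a binary measurement gives

$$D_\alpha^{\varepsilon,\mathbb M}(\rho\|\sigma)\ge\log\sup_{0\le W\le\mathbb 1}\frac{(\operatorname{Tr}W\rho-\varepsilon)_+^\beta}{\operatorname{Tr}W\sigma}.$$

The right side is a monotone divergence, by the argument used for (3). Let $W$ project onto $\sin\theta\,|0\rangle+\cos\theta\,|1\rangle$. Then $\operatorname{Tr}W\phi=\sin^2\theta$ and $\operatorname{Tr}W\psi-\varepsilon=2\theta\sqrt{\varepsilon(1-\varepsilon)}+O(\theta^2)$. Since $\beta<2$, the ratio diverges as $\theta\downarrow0$.

(iv) The only candidates for $\rho'$ are $\lambda\phi$ with $\lambda\le1$. By the calculation in (i), $\|\psi-\lambda\phi\|_+$ is smallest at $\lambda=1$, where it equals $\sqrt\varepsilon$.

(v) We have $\operatorname{Tr}\psi^\alpha\phi^{1-\alpha}=1-\varepsilon$. ∎

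**Remark.** The constant in (i) is the one that occurs inside the proof of [RT26, Proposition 21], so that proof loses nothing in the worst case. For $\varepsilon\le1/3$ and the arrow $\uparrow$, the upper bound in (ii) also follows from (2) and [TRT26].

A monotone divergence that agrees with $D_{\max}^{\varepsilon,T}$ on classical pairs dominates $D_{\max}^{\varepsilon,\mathbb M}$. By (iii), no such extension of the classical smooth min-entropy satisfies the Renner–Wolf converse, even up to an additive constant.

The failure at order $\infty$ can be quantified.

**Proposition 7.** *Every source satisfies $\ell_\varepsilon\le2H_{\min}^{\varepsilon,\mathbb M,\downarrow}(X|E)+\log4$. For every integer $m\ge1$ there is a source with*

$$\ell_\varepsilon\ge\log m,\qquad H_{\min}^{\varepsilon,\mathbb M,\uparrow}(X|E)\le\frac12\log m+\log\frac4{\varepsilon(1-\varepsilon)} .$$

**Proof.** Write $\rho=\rho_{XE}$ and $\sigma=\mathbb 1_X\otimes\rho_E$, so that $\rho\le\sigma$. The entropy is then nonnegative, and we may assume $\ell_\varepsilon=\log m$ with $m\ge2$.

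Put $\theta=m^{-1/2}$ and choose $\delta$ so that $\varepsilon+\delta=\varepsilon/(1-\theta)$. By (2) and (3), $\operatorname{Tr}(\rho-\theta\sigma)_+\le\varepsilon/(1-\theta)$. This also holds, trivially, when $\varepsilon+\delta\ge1$. Since $\rho-2\theta\sigma\le(1-\theta)(\rho-\theta\sigma)$, we get $\operatorname{Tr}(\rho-2\theta\sigma)_+\le\varepsilon$. This is the first claim.

For the second, let $X=(z,b)$ be uniform on $\{1,\dots,m\}\times\{\pm1\}$, and give the adversary

$$\sqrt{1-\varepsilon}\,|0\rangle+b\sqrt\varepsilon\,|z\rangle. \tag{5}$$

Given $z$ alone, this state is $(1-\varepsilon)|0\rangle\langle0|+\varepsilon|z\rangle\langle z|$. The key $z$ therefore has error at most $\varepsilon$.

The Kraus operators $\langle z,b|\otimes(|0\rangle\langle0|+b|1\rangle\langle z|)$ send $\rho_{XE}$ to $\psi$. They send every $\mathbb 1_X\otimes\sigma_E$ to an operator at most $2\operatorname{diag}(m,1)$.

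Suppose that $\operatorname{Tr}(\psi-\lambda\operatorname{diag}(m,1))_+\le\varepsilon$. Then $\operatorname{diag}(\lambda m+\varepsilon,\lambda+\varepsilon)-\psi\ge0$. Taking the determinant gives $\lambda^2m+\lambda\ge\varepsilon(1-\varepsilon)$, and hence $\lambda\ge\varepsilon(1-\varepsilon)/(2\sqrt m)$. The claim follows from (3), (D1) and (D2). ∎

**Remark.** For the source (5), $H_{\min}^{\varepsilon,\mathbb M}(Z|E)\ge\log m$. Discarding one bit thus doubles the measured smooth min-entropy, to leading order in $\log m$.

The same source limits the strong converse exponent, which is the decay rate of $1-\Delta$ over many copies at key rate $R$. By [RT26, Proposition 26], this exponent is at least $\frac{1-\alpha}{2-\alpha}(R-\overline H_\alpha^\downarrow)$. Hashing $n$ copies of (5) letter by letter gives $1-\Delta\ge(1-\varepsilon)^n$ at $R=\log m$. On the other hand,

$$R-\overline H_\alpha^\downarrow=-\log2-\frac1{1-\alpha}\log\big[(1-\varepsilon)^{2-\alpha}+\varepsilon^{2-\alpha}m^{\alpha-1}\big].$$

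Letting $m\to\infty$ and then $\varepsilon\to1$ shows that, for each $\alpha\in(0,1)$, no larger prefactor is valid for all sources.

## IV. A direct converse for the trace distance

### 1. The layered overlap

The classical converse rests on the subadditivity of the overlap $\sum_i\min\{p_i,q_i\}$ in $p$. The quantum overlap $\operatorname{Tr}\rho-\operatorname{Tr}(\rho-\sigma)_+$ is subadditive in $\rho$ when $\sigma$ is a multiple of the identity, but not in general. We therefore cut $\sigma$ into flat layers. Ordering eigenvectors by their eigenvalues is familiar from Li's work on state discrimination [Li16], and a different layer-cake formula is used in [CL25].

**Definition 8.** Let $\rho\ge0$ and $\sigma>0$, and let $P_t$ project onto the eigenspaces of $\sigma$ with eigenvalue larger than $t$. The *layered overlap* is

$$\Omega(\rho\|\sigma)=\int_0^\infty\operatorname{Tr}\min\big\{P_t\,\sigma^{-1/2}\rho\,\sigma^{-1/2}P_t,\ 1\big\}\,dt,$$

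where the minimum is applied to each eigenvalue. If $\sigma$ is singular and its support contains that of $\rho$, we restrict to the support of $\sigma$.

**Theorem 9.** *For every source and every $f:\mathcal X\to\mathcal Z$,*

$$1-\Delta(\rho,f)\le\Omega\Big(\rho_{XE}\,\Big\|\,\frac{\mathbb 1_X\otimes\rho_E}{|\mathcal Z|}\Big). \tag{6}$$

*This implies the first inequality in (2). If every $\rho_x$ commutes with $\rho_E$, it gives the classical converse $\ell_\varepsilon\le H_{\min}^{\varepsilon,\mathbb M,\downarrow}(X|E)$.*

**Lemma 10.** *The layered overlap has the following properties.*

*(a) It is unitarily invariant and additive over direct sums, and $\Omega(\lambda\rho\|\lambda\sigma)=\lambda\,\Omega(\rho\|\sigma)$ for $\lambda>0$.*

*(b) $\Omega(\rho\|\sigma)\ge\operatorname{Tr}\rho-\operatorname{Tr}(\rho-\sigma)_+$, with equality if $\rho$ and $\sigma$ commute.*

*(c) $\Omega(\rho_1+\rho_2\|\sigma)\le\Omega(\rho_1\|\sigma)+\Omega(\rho_2\|\sigma)$.*

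*(d) Let $\sigma=\sum_js_j|j\rangle\langle j|$ with $s_1\ge\dots\ge s_d>0$. For every vector $v$ there are numbers $b_j$ with*

$$0\le b_j\le\frac{|v_j|^2}{s_j},\qquad\sum_jb_j\le1,\qquad\Omega\big(|v\rangle\langle v|\,\big\|\,\sigma\big)=\sum_js_jb_j .$$

**Proof.** Part (a) follows from the definition.

(b) Put $A=\sigma^{-1/2}\rho\,\sigma^{-1/2}$. Let $M_t\le P_t$ project onto the eigenspaces of $P_tAP_t$ with eigenvalue larger than 1. The integrand equals $\operatorname{Tr}P_tA-\operatorname{Tr}M_t(A-\mathbb 1)$. Since $\int_0^\infty P_t\,dt=\sigma$, the operator $W=\sigma^{-1/2}\big(\int_0^\infty M_t\,dt\big)\sigma^{-1/2}$ satisfies $0\le W\le\mathbb 1$. Hence

$$\Omega(\rho\|\sigma)=\operatorname{Tr}\rho-\operatorname{Tr}W(\rho-\sigma)\ge\operatorname{Tr}\rho-\operatorname{Tr}(\rho-\sigma)_+ .$$

In a common eigenbasis, both sides equal $\sum_j\min\{\rho_{jj},\sigma_{jj}\}$.

(c) Rotfel'd's inequality [Bha97, Theorem IV.2.14] gives $\operatorname{Tr}h(A+B)\le\operatorname{Tr}h(A)+\operatorname{Tr}h(B)$ for $A,B\ge0$ and concave $h:[0,\infty)\to[0,\infty)$ with $h(0)=0$. Apply it on each layer with $h(a)=\min\{a,1\}$.

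(d) Let $B_j=\min\{1,\sum_{i\le j}|v_i|^2/s_i\}$, with $B_0=0$ and $s_{d+1}=0$. The integral equals $\sum_j(s_j-s_{j+1})B_j$. Take $b_j=B_j-B_{j-1}$. ∎

**Lemma 11.** *If $\rho$ is a state, $\sigma>0$ and $\Omega(\rho\|\sigma)\ge1-\varepsilon$, then $D_{\max}^{\sqrt\varepsilon,P}(\rho\|\sigma)\le\log\frac1{1-\varepsilon}$.*

**Proof.** Put $w=1-\varepsilon$ and consider the convex program over square matrices

$$\Gamma=\max\big\{2\operatorname{Re}\operatorname{Tr}G^\dagger\sqrt\rho\ :\ G^\dagger\sigma^{-1}G\le\mathbb 1,\ \operatorname{Tr}G^\dagger G\le w\big\}.$$

It suffices to show that $\Gamma\ge2w$. In that case an optimiser gives $\rho'=GG^\dagger/w$ with $\rho'\le\sigma/w$, $\operatorname{Tr}\rho'\le1$ and $F(\rho,\rho')\ge w$.

The point $G=0$ is strictly feasible, so strong duality holds. Introduce multipliers $C=\sum_ic_i|e_i\rangle\langle e_i|\ge0$ and $\nu$, with $(e_i)$ an orthonormal basis, and put $v_i=\sqrt\rho\,e_i$. Maximising the Lagrangian over each column $Ge_i$ gives

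$$\Gamma=\inf_{C\ge0,\ \nu>0}\Big\{\nu w+\sum_i\big[c_i+\langle v_i|(c_i\sigma^{-1}+\nu)^{-1}|v_i\rangle\big]\Big\}.$$

If $\nu\ge2$, the expression is at least $2w$. Suppose $\nu<2$. For any vector $v$ and $c\ge0$, Lemma 10(d) gives

$$c+\langle v|(c\sigma^{-1}+\nu)^{-1}|v\rangle\ \ge\ \sum_jb_j\Big(c+\frac{s_j^2}{c+\nu s_j}\Big)\ \ge\ (2-\nu)\,\Omega\big(|v\rangle\langle v|\,\big\|\,\sigma\big).$$

The last step uses $a+s_j^2/a\ge2s_j$ with $a=c+\nu s_j$. Since $\sum_i|v_i\rangle\langle v_i|=\rho$, Lemma 10(c) bounds the expression below by $\nu w+(2-\nu)w=2w$. ∎

**Proof of Theorem 9.** Put $\sigma=\rho_E/|\mathcal Z|$. By Lemma 10(b) and (c),

$$1-\Delta(\rho,f)=\sum_z\big[\operatorname{Tr}\rho_z^f-\operatorname{Tr}(\rho_z^f-\sigma)_+\big]\le\sum_z\Omega(\rho_z^f\|\sigma)\le\sum_x\Omega(\rho_x\|\sigma).$$

This is (6), by part (a). Lemma 11 turns (6) into the first inequality of (2). In the commuting case, equality in part (b) turns (6) into

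$$\Delta(\rho,f)\ge\operatorname{Tr}\Big(\rho_{XE}-\frac{\mathbb 1_X\otimes\rho_E}{|\mathcal Z|}\Big)_+,$$

and (3) completes the proof. ∎

**Remark.** The improvement over (2) can be strict. For $X$ uniform on $N$ values and trivial $E$, the bound (6) gives $|\mathcal Z|\le N/(1-\varepsilon)$, whereas (2) gives $|\mathcal Z|\le N/(1-\varepsilon)^2$.

### 2. Optimality for pure side information

Every entropy $\mathbb H^\downarrow$ depends only on the pair $(\rho_{XE},\mathbb 1_X\otimes\rho_E)$. We now ask how much this pair can say about the error when data processing is not required.

Call a source $\rho'_{X'E'}$ an *$N$-fold replica* of $\rho_{XE}$ if there are an isometry $V$ and a full-rank ancillary state $\omega$ with

$$\rho'_{X'E'}=V(\rho_{XE}\otimes\omega)V^\dagger,\qquad(\mathbb 1_{X'}\otimes\rho'_{E'})V=N\,V(\mathbb 1_X\otimes\rho_E\otimes\omega).$$

The simplest replica appends to $X$ an independent variable that is uniform on $N$ values. Applying (D1) in both directions shows that every replica satisfies $\mathbb H^\downarrow(X'|E')=\mathbb H^\downarrow(X|E)+\log N$ for every monotone divergence.

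**Theorem 12.** *Let $\rho_{XE}$ have pure side information, and let $m\ge1$ be an integer. Then*

$$\inf\Delta(\rho',f)=1-\Omega\Big(\rho_{XE}\,\Big\|\,\frac{\mathbb 1_X\otimes\rho_E}m\Big),$$

*where the infimum runs over positive integers $N$, $N$-fold replicas $\rho'$, and functions $f$ into an alphabet of size $Nm$.*

**Proof.** By Lemma 10(a), the right side of (6) is unchanged when $(\rho,m)$ is replaced by $(\rho',Nm)$. This gives the lower bound on the infimum.

For the upper bound, restrict $E$ to the support of $\rho_E=\sum_{j=1}^dr_j|j\rangle\langle j|$, and write $\rho_x=|v_x\rangle\langle v_x|$. Apply Lemma 10(d) to each $v_x$ with $\sigma=\rho_E/m$. This gives numbers $0\le b_{xj}\le m|v_{xj}|^2/r_j$, and the layered overlap in the statement equals $\sum_{x,j}r_jb_{xj}/m$. We have $\sum_jb_{xj}\le1$. We also have $\sum_xb_{xj}\le m$, because $\sum_x|v_{xj}|^2=r_j$.

Let $N>N_0=\max\{d,|\mathcal X|\}$ and $n_{xj}=1+\lfloor(N-N_0)b_{xj}\rfloor$. Then

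$$\sum_jn_{xj}\le N,\qquad\sum_xn_{xj}\le Nm. \tag{7}$$

Order $\mathcal X$, and put $g_{xj}=\sum_{j'<j}n_{xj'}$ and $h_{xj}=\sum_{x'<x}n_{x'j}$. For $u\in\mathbb Z_N$ and $z\in\mathbb Z_{Nm}$, define unit vectors in $\mathbb C^{Nm}$ by

$$|w_{xj}^{u,z}\rangle=\frac1{\sqrt{n_{xj}}}\sum_{l=0}^{n_{xj}-1}e^{2\pi i\,u(g_{xj}+l)/N}\;|h_{xj}+l+z\bmod Nm\rangle .$$

Let $\omega$ be uniform on the pairs $(u,z)$, and define the isometry

$$V|x\rangle|j\rangle|u,z\rangle=|x,u,z\rangle\otimes|j\rangle|w_{xj}^{u,z}\rangle .$$

Then $\rho'=V(\rho_{XE}\otimes\omega)V^\dagger$ is a source with $X'=(x,u,z)$ and $E'=E\otimes\mathbb C^{Nm}$. Take $f(x,u,z)=z$.

For fixed $x$, the frequencies $g_{xj}+l$ are distinct modulo $N$ by (7). Averaging over $u$ therefore removes all off-diagonal terms. Given $z$, the adversary's state is diagonal. For each pair $(x,j)$, it spreads mass $|v_{xj}|^2$ uniformly over the $n_{xj}$ points $(j,\,h_{xj}+l+z)$. These sets of points are disjoint, again by (7).

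Averaging over $z$ gives $\rho'_{E'}=\rho_E\otimes\mathbb 1/(Nm)$. As $\omega=\mathbb 1/(N^2m)$, this shows that $\rho'$ is an $N$-fold replica. Finally,

$$1-\Delta(\rho',f)=\sum_{x,j}\min\Big\{|v_{xj}|^2,\ \frac{r_jn_{xj}}{Nm}\Big\}\ \longrightarrow\ \sum_{x,j}\frac{r_jb_{xj}}m\qquad(N\to\infty).$$

This is the layered overlap in the statement. ∎

## V. Tightness of the leftover hash lemma

An entropy loss of $2\log(1/\mu)-O(1)$ is known to be necessary for extractors with error $\mu$ [RTS00]. We now determine the constant term in (1) for small slack, allowing the hash function to depend on the source.

**Theorem 13.** *Let $0<\mu<4\varepsilon$ and $\varepsilon+2\sqrt{\varepsilon\mu}<1$, and put $r=\frac12\sqrt{\mu/\varepsilon}$. Then*

$$\log\frac1{4\mu^2}-\log\frac{1+r}{1-r}\ \le\ \sup_{\rho_{XE}}\big[H_2^{\varepsilon,\mathbb M,\uparrow}(X|E)-\ell_{\varepsilon+\mu}\big]\ \le\ \log\frac1{4\mu^2}.$$

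*In particular, the gap between the two sides vanishes as $\mu\to0$ at fixed $\varepsilon$.*

**Proof.** The upper bound is (1). For the lower bound, put $q=2\sqrt{\varepsilon\mu}$, so that $r=\mu/q=q/(4\varepsilon)$. For $x=1,\dots,N$ let

$$\rho_x=\frac1N|v_x\rangle\langle v_x|,\qquad|v_x\rangle=\sqrt q\,|0\rangle+\sqrt\varepsilon\,|x\rangle .$$

Spread the remaining probability $1-\varepsilon-q$ uniformly over $N^3$ further symbols. On these the adversary holds an orthogonal flag $|\bot\rangle$.

*The entropy.* In (4), subtract $\frac\varepsilon N|x\rangle\langle x|$ from each $\rho_x$ with $x\le N$. Take $\sigma_E=(1-\frac1N)|0\rangle\langle0|+\frac1N|\bot\rangle\langle\bot|$. This gives

$$\exp\big(-H_2^{\varepsilon,\mathbb M,\uparrow}(X|E)\big)\le\frac{q^2+4q\varepsilon}{N-1}+\frac1{N^2}=\frac{4q\varepsilon(1+r)+o(1)}N. \tag{8}$$

Write $\ell_{\varepsilon+\mu}=\log m$. By (1) and (8), $m\to\infty$ as $N\to\infty$.

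*The error.* Let $f$ attain this key length. Let $n_z$ count the symbols $x\le N$ with $f(x)=z$, and let $\tau_z$ be the sum of their $\rho_x$. Compress to the span of $|0\rangle$ and these $|x\rangle$. The compression of $\rho_z^f$ is $\tau_z$, and that of $\rho_E$ is at most $\tau_z+q|0\rangle\langle0|$. Therefore

$$\varepsilon+\mu\ \ge\ \Delta(\rho,f)\ \ge\ \sum_z\operatorname{Tr}\Big(\tau_z-\frac qm|0\rangle\langle0|\Big)_+-\frac1m. \tag{9}$$

Put $t_z=mn_z/N$ and $b=\varepsilon m/(qN)$. For $n_z\ge1$, the operator in (9) is the direct sum of $\frac\varepsilon N\mathbb 1_{n_z-1}$ and

$$\frac qm\begin{pmatrix}t_z-1&\sqrt{bt_z}\\ \sqrt{bt_z}&b\end{pmatrix}.$$

This block has negative determinant. Its positive eigenvalue is $\frac qm\big(b+y(t_z)\big)$, where $y(t)\ge0$ is defined by

$$t=y+\frac y{y+b}.$$

The $z$-th term of (9) thus equals $\varepsilon n_z/N+q\,y(t_z)/m$. This formula also holds for $n_z=0$.

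The function $y(t)$ is the inverse of an increasing concave function, so it is convex. The numbers $t_z$ have mean 1. Jensen's inequality and (9) then give $q\,y(1)\le\mu+1/m$, that is, $y(1)\le r+o(1)$. The equation for $y(1)$ reads $b=y(1)^2/(1-y(1))$, so

$$m=\frac{qNb}\varepsilon\le\frac{qN}\varepsilon\cdot\frac{r^2+o(1)}{1-r}.$$

Multiplying by (8) and using $qr=\mu$, we obtain

$$\exp\big(\ell_{\varepsilon+\mu}-H_2^{\varepsilon,\mathbb M,\uparrow}(X|E)\big)\le4\mu^2\,\frac{1+r}{1-r}+o(1).$$

Letting $N\to\infty$ completes the proof. ∎

## VI. Discussion

The measured smooth collision entropy controls the key length from both sides:

$$H_2^{\varepsilon-\mu,\mathbb M,\uparrow}(X|E)-\log\frac1{4\mu^2}\ \le\ \ell_\varepsilon\ \le\ H_2^{\varepsilon,\mathbb M,\downarrow}(X|E)+\log(1+3\varepsilon).$$

The constant on the right is optimal for every $\varepsilon$, and the one on the left is optimal as $\mu\to0$. No higher order can replace 2 on the right. This supports the emphasis that [RT26] places on the collision entropy. It also explains why the purified distance enters their converse: it gives the best bound obtainable from a monotone divergence.

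These are worst-case statements, and our extremal sources have growing dimension. They do not change the known second-order asymptotics, and they leave open the best constants at a fixed dimension of $E$.

We have proved the optimality of the layered overlap only for pure side information. For mixed side information (6) remains valid, but we have not determined the least error over replicas.
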